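# Evolutionary Implementation and Affine Maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which goals a planner can achieve when agents must learn their way to equilibrium. We work in the model of Sandholm (2005), with a continuum of agents, additively separable private types, and all adjustment processes that are admissible in his sense. The planner may use any finite anonymous mechanism with Lipschitz rules that keeps every action available at some price. We prove that such a mechanism leads all admissible dynamics to equilibrium if and only if it sells a fixed menu of lotteries at prices that create a potential game. We then show that a social choice correspondence that is deterministic apart from ties can be virtually implemented by these mechanisms if and only if it maximizes the sum of total idiosyncratic payoffs and a function of aggregate behavior. This function need not be concave, and prices that vary over a fixed calendar always suffice. By contrast, a monopolist whose buyers have values of zero or between 1 and $H$ can use such mechanisms to guarantee at most the fraction $1/\ln H$ of monopoly revenue, although nearly all of it is available in dominant strategies.

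JEL Classification Numbers: C72, C73, D42, D62, D82

## 1. Introduction

Those who set prices pursue many different goals. A highway authority wants roads to be used efficiently. A regulator wants emissions to stay below a cap. The owner of a network wants revenue. When the population is large, private information is a weak obstacle to any of these goals. The planner can collect reports and let prices depend on their distribution, and since no single agent affects this distribution, none gains by lying (Hammond (1979)).

Sandholm (2002, 2005) asks for more. Under his notion of evolutionary implementation, the desired behavior must emerge from every initial state under every member of a broad class of adjustment processes. He shows that variable Pigouvian prices meet this standard when aggregate payoffs are concave, and that the planner can also account for effects on outside parties. But price schemes are only the simplest anonymous mechanisms, and welfare is only one goal. What else could a planner implement by soliciting reports, rationing, or randomizing?

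In this paper, we answer this question for finite anonymous mechanisms with Lipschitz rules and *free choice*, meaning that an agent can always obtain any action by paying enough. We call a mechanism *stable* if all of Sandholm's admissible dynamics converge to its equilibria, whatever the distribution of types.

Our first result is that stability dictates the form of the mechanism. Each message must buy a fixed lottery over actions, and payments must turn the game into a potential game. Others' messages may affect what an agent pays, but not the odds of what she receives. A mechanism that violates this rule admits a cycle, even if honesty is dominant.

Our main result determines what stable mechanisms can accomplish. Consider a social choice correspondence that is deterministic apart from ties. We show that stable mechanisms can approximate it arbitrarily well if and only if it is an *affine maximizer*: it maximizes total idiosyncratic payoffs plus some function $G$ of aggregate behavior. The planner may have any upper semicontinuous preferences about aggregates, but about individuals he must be utilitarian.

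The proof of sufficiency shows that elaborate mechanisms are never needed. Suppose that the interaction recurs on each day of a fixed calendar, and that each day's prices may depend on aggregate behavior across the calendar. For any smooth $G$, we construct prices of this kind under which every equilibrium is nearly optimal, uniformly over type distributions. These prices use no reports, and the rule that generates them never changes. With two actions and nonconcave $G$, the best guarantee on a calendar of $K$ days is a loss of order $K^{-1/2}$.

The restriction to affine maximizers can be costly. We study a monopolist whose buyers have values of zero or between 1 and $H$. In dominant strategies he can collect almost all monopoly revenue. With a stable mechanism he can guarantee at most the fraction $1/\ln H$, which for large $H$ is what a random posted price achieves.

Earlier work on evolutionary implementation has mainly given sufficient conditions for efficiency. Lahkar and Mukherjee (2021) treat aggregative games under concavity, and Zusai (2018) extends convergence results to general type distributions. Sandholm (2007) does without concavity by using stochastic stability in finite populations. Bandhu and Lahkar (2021, 2023) do so using a direct mechanism, which they show to be robust to dynamics that eliminate dominated strategies. Cabrales and Ponti (2000) study adjustment in a canonical mechanism, and Cabrales and Serrano (2011) find that a variant of Maskin monotonicity is necessary for implementation under better-response dynamics with finitely many agents.

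The conclusion of our main theorem recalls that of Roberts (1979), whose connection with potentials is developed by Jehiel, Meyer-ter-Vehn, and Moldovanu (2008). There the restriction comes from incentive constraints. Here it comes from dynamics, and it survives the passage to virtual implementation, which is very permissive in the static theory (Abreu and Sen (1991)). Our proofs borrow three ideas. The cycle construction is a relative of Carathéodory's (1909) argument linking inaccessibility to integrability. The function $G$ is recovered in the manner of Rochet (1987). The calendar is inspired by spatial coupling in coding theory and statistical physics, where chaining copies of a system removes its metastable states (Kudekar, Richardson, and Urbanke (2011), Hassani, Macris, and Urbanke (2012)).

Section 2 presents the model, Section 3 states the results, and Section 4 proves them. Section 5 contains applications, and Section 6 concludes.

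## 2. The Model

### 2.1 Types and Population States

A unit mass of agents choose from the actions $S=\{1,\dots,n\}$, where $n\ge2$. The simplex $X$ of action distributions has vertices $e_1,\dots,e_n$. An agent of type $\theta\in\mathbf R^n$ who takes action $i$ obtains $F_i(x)+\theta_i$, less any payment. The *common payoff* $F:X\to\mathbf R^n$ is Lipschitz and is known to the planner.

A *type distribution* $\mu$ is any probability measure on $\mathbf R^n$ with finite support. A *population state* $z\in Z_\mu$ specifies the mass $z_{\theta,i}$ of agents of type $\theta$ who take action $i$. It is *pure* if each type takes a single action. We write $x(z)$ for its action distribution, and let

$$I(z)=\sum_{\theta,i}z_{\theta,i}\,\theta_i,\qquad V_\mu(x)=\max\{I(z):z\in Z_\mu,\ x(z)=x\}.$$

Thus $I$ is total idiosyncratic payoff, and $V_\mu$, the value of a linear program, is continuous on $X$.

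We regard the states in $Z=\bigcup_\mu Z_\mu$ as measures on $\mathbf R^n\times S$. Both states and type distributions are given the Wasserstein-1 metric, based on the sup norm on $\mathbf R^n$ and the discrete metric on $S$. The maps $x(\cdot)$ and $I$ are continuous on $Z$. Matching the agents of two populations shows that

$$|V_\mu(x)-V_\nu(x)|\le \operatorname{dist}(\mu,\nu).\tag{1}$$

### 2.2 Mechanisms

A *mechanism* has a finite set of messages $M$ and a finite set of public signals $\{1,\dots,K\}$. Its rules are Lipschitz functions of the distribution of messages $y\in Y=\Delta(M)$. Signal $k$ is drawn with probability $\lambda_k(y)$. An agent who sent $m$ then receives an action drawn from $q^k_m(y)\in X$. Her expected payment is $\tau_m(y)$.

A *message state* $\sigma\in\Sigma_\mu$ specifies the mass $\sigma_{\theta,m}$ of agents of type $\theta$ who send $m$. It induces a message distribution $y=y(\sigma)$ and, after signal $k$, the population state

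$$z^k_{\theta,i}=\sum_m\sigma_{\theta,m}\,q^k_{m,i}(y).$$

The action distribution $x^k=x(z^k)$ depends only on $y$. Expected payoffs are

$$U_{\theta,m}(y)=C_m(y)+\theta\cdot q_m(y),$$

where

$$q_m=\sum_k\lambda_kq^k_m,\qquad C_m=\sum_k\lambda_k\,q^k_m\cdot F(x^k)-\tau_m.$$

A message state is an *equilibrium* if every type sends only messages that maximize its payoff. The mechanism offers *free choice* if for every $y$ and $i$ there is a message with $q_m(y)=e_i$.

The leading example is a *calendar scheme*. The signals are $K$ equally weighted days, and a message is a plan $m\in S^K$ naming an action for each day. Action $i$ on day $k$ costs $P^k_i(x^1,\dots,x^K)$, where $P$ is Lipschitz. To run such a scheme, the planner needs only to observe daily aggregates and charge for daily actions. He need not recognize an agent from one day to the next. Calendar schemes offer free choice, and those with $K=1$ are the price schemes of Sandholm (2005).

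### 2.3 Evolutionary Dynamics

Following Sandholm (2005), we call the dynamics $\dot\sigma=h(\sigma)$ *admissible* if they satisfy these conditions:

(LC) $h$ is Lipschitz.

(FI) $\Sigma_\mu$ is forward invariant.

(PC) $\sum_{\theta,m}h_{\theta,m}(\sigma)\,U_{\theta,m}(y(\sigma))>0$ whenever $h(\sigma)\ne0$.

(NC) Every rest point is an equilibrium.

Condition (PC) is equivalent to his covariance condition, by his Lemma A.5. The Brown–von Neumann–Nash (BNN) dynamics are admissible in any game with Lipschitz payoffs (Sandholm (2001)).

A mechanism is *stable* if for every $\mu$, every solution of every admissible dynamic approaches the set of equilibria.

## 3. Evolutionary Implementation

### 3.1 Stable Mechanisms

We call a mechanism a *potential menu* if it has two properties:

(FL) Each lottery $q_m(y)$ is independent of $y$.

(PO) There is a $C^1$ function $g:Y\to\mathbf R$ whose derivative at $y$ in any direction $u$ tangent to $Y$ is $C(y)\cdot u$.

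**Theorem 3.1** (Stability): *A mechanism with free choice is stable if and only if it is a potential menu.*

The proof shows more. If the mechanism is not a potential menu, then an admissible dynamic has a periodic orbit containing no equilibrium. This is so for every $\mu$ that is *rich*, in that the differences between its types, together with $(1,\dots,1)$, span $\mathbf R^n$.

### 3.2 The Planner's Problem

A *social choice correspondence* (SCC) assigns a nonempty set $\phi(\mu)\subseteq Z_\mu$ to each $\mu$. Let $D$ be the set of $\mu$ for which $\phi(\mu)$ consists of one pure state, denoted $z^\mu$. We call $\phi$ *regular* if its graph $\bigcup_\mu\phi(\mu)$ is the closure in $Z$ of $\{z^\mu:\mu\in D\}$. A regular SCC offers several states, or splits a type among actions, only when it faces a tie that a small change in types would resolve.

We say that $\phi$ is *virtually implementable* if there is a sequence of stable mechanisms with free choice along which, for each $\mu$,

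$$\sup_{\text{equilibria }\sigma}\ \sum_k\lambda_k(y(\sigma))\operatorname{dist}\big(z^k,\phi(\mu)\big)\longrightarrow0.$$

Let $G:X\to\mathbf R\cup\{-\infty\}$ be upper semicontinuous and not identically $-\infty$. The *affine maximizer* generated by $G$ is

$$\phi^G(\mu)=\operatorname*{arg\,max}_{z\in Z_\mu}J(z),\qquad\text{where }J(z)=G(x(z))+I(z).$$

The efficient SCC is obtained by taking $G$ to be the total common payoff $\bar F(x)=x\cdot F(x)$. A quota is imposed by setting $G=-\infty$ outside a closed set. Every affine maximizer is regular (Lemma 4.1).

**Theorem 3.2** (Implementation): *For a regular SCC $\phi$, the following are equivalent:*

*(i) $\phi$ is virtually implementable;*

*(ii) $\phi$ is virtually implementable using calendar schemes;*

*(iii) $\phi$ is an affine maximizer.*

### 3.3 The Calendar Scheme

We now describe the prices behind statement (ii). Suppose that $G$ is $C^2$ near $X$. Choose a linear map $A$ with $A(X)\subseteq[0,1]^d$ and a constant $\kappa>0$ such that

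$$G(x)-\tfrac\kappa2|Ax|^2\ \text{ is concave on }X.\tag{2}$$

This is always possible with $d=n-1$. One can take $d=1$ when concavity fails only through a single linear aggregate.

For an integer $N\ge2$, an *$N$-chain* is a vector $(s_1,\dots,s_{N^2})$ satisfying

$$0\le s_{k+1}-s_k\le 1/N\quad\text{for }k=0,\dots,N^2,\qquad\text{where }s_0=0,\ s_{N^2+1}=1.$$

We use chains to define a polytope $\mathcal A_{d,N}$ of *schedules*, each of which assigns a target $a^k\in[0,1]^d$ to every day. The polytope $\mathcal A_{1,N}$ is the set of $N$-chains. For $d>1$, divide the days into $N^2$ blocks of equal length. The first coordinate of the target is constant within each block, and forms an $N$-chain across blocks. Within each block, the other coordinates form an arbitrary element of $\mathcal A_{d-1,N^2}$. The number of days is then $K=N^{2^{d+1}-2}$.

Given daily aggregates $x^1,\dots,x^K$, let $(a^1,\dots,a^K)$ be the Euclidean projection of $(Ax^1,\dots,Ax^K)$ onto $\mathcal A_{d,N}$. The planner charges

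$$P^k=F(x^k)-\nabla G(x^k)+\kappa A^{\mathsf T}(Ax^k-a^k).\tag{3}$$

When $G=\bar F$, the first two terms are Sandholm's variable Pigouvian prices. The last is a surcharge that pushes each day toward the nearest schedule.

**Theorem 3.3** (Calendar Pricing): *Suppose that $G$ is $C^2$ and satisfies (2), and let $\varepsilon=5(2^d-1)\kappa/N$. Then scheme (3) is stable. For every $\mu$, there is a set of message states that contains all equilibria, is globally asymptotically stable under all admissible dynamics, and on which*

$$\frac1K\sum_kJ(z^k)\ \ge\ \max_{Z_\mu}J-\varepsilon.$$

To see why the scheme works, let $d=1$ and suppose that the objective has two peaks. Most days can gather at the peaks, but the chain forces a few to form a bridge between them. If every day on the bridge moves forward by one small step, the net effect is to transfer one day from the lower peak to the higher one. Local adjustments are therefore able to compare distant alternatives.

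When $d=1$, the loss is at most $5\kappa/\sqrt K$. Our next result shows that this order cannot be improved in general. In particular, no single calendar scheme removes the loss entirely in the case it covers.

**Proposition 3.4**: *Let $n=2$, and let $G$ be continuous, finite, and not concave. There is a $c>0$ such that for every $K$, every $K$-day calendar scheme has, for some $\mu$, an equilibrium with $\frac1K\sum_kJ(z^k)\le\max_{Z_\mu}J-c/\sqrt K$.*

*Proof*: In the Appendix.

## 4. Analysis

### 4.1 The Proof of the Stability Theorem

Let $T$ be the tangent space of $\Sigma_\mu$. For $u\in T$, define

$$\omega_y(u)=\sum_{\theta,m}u_{\theta,m}U_{\theta,m}(y).$$

We view $\omega$ as a one-form on $\Sigma_\mu$ whose coefficients depend on the state only through $y$.

If the mechanism is a potential menu, then $\omega$ is the differential of

$$f(\sigma)=g(y(\sigma))+\sum_{\theta,m}\sigma_{\theta,m}\,\theta\cdot q_m.\tag{4}$$

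By (PC), $f$ increases strictly along solutions away from rest points. All limit points of solutions are therefore rest points, and hence equilibria by (NC). This proves stability. We also note that every maximizer of $f$ is an equilibrium, by the first order conditions.

For the converse, suppose that the mechanism is stable and offers free choice. Fix a rich $\mu$.

*Step 1: There is no smooth embedded loop in the relative interior of $\Sigma_\mu$ along which $\omega$ is everywhere positive.*

Suppose that there were. Extend its velocity to a smooth vector field $\xi$, with values in $T$, such that $\omega(\xi)>0$ on a neighborhood $O$ of the loop in the relative interior. Since $\omega$ vanishes at interior equilibria, $O$ contains no equilibrium. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on the loop and has compact support in $O$. With $b$ denoting the BNN vector field, set

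$$h=\chi\xi+(1-\chi)b.$$

This field is Lipschitz and agrees with $b$ near the boundary, so (LC) and (FI) hold. Where $\chi>0$ we have $\omega(h)>0$, and elsewhere $h=b$, so (PC) and (NC) hold as well. But the loop is an orbit of $h$, contradicting stability.

*Step 2: A rescaling of $\omega$ is locally exact.*

A *swap* is a direction in $T$ that moves type $\theta$ from message $m'$ to message $m$, and moves an equal mass of type $\theta'$ the other way. A swap $u$ leaves $y$ unchanged, and

$$\omega_y(u)=(\theta-\theta')\cdot\big(q_m(y)-q_{m'}(y)\big).\tag{5}$$

Fix $y^0$ in the relative interior of $Y$. By free choice and richness, some swap $v$ has $\omega_{y^0}(v)>0$. Let $B$ be a small open ball in $\Sigma_\mu$ around the product state $\mu\otimes y^0$, on which $\rho(y)=\omega_y(v)$ is positive. Define $\tilde\omega=\omega/\rho$, so that $\tilde\omega(v)\equiv1$.

We claim that $\tilde\omega$ integrates to zero around every triangle in $B$. If not, repeated subdivision yields arbitrarily small triangles, converging to a point of $B$, around which the integral is nonzero. Their plane is not parallel to $v$. For on a plane parametrized by $\sigma+\alpha u+\beta v$, the distribution $y$ depends only on $\alpha$, so $\tilde\omega$ takes the exact form $\gamma(\alpha)\,d\alpha+d\beta$.

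Orient one of these triangles and round its corners to obtain a smooth embedded planar loop $c$, of period one, with

$$\ell=\int_0^1\tilde\omega(\dot c)\,dt>0.$$

The continuous function $\ell-\tilde\omega(\dot c)$ has mean zero. We can thus choose a smooth periodic function $r$, with $r(0)=0$, whose derivative is within $\ell/2$ of it. Since $|r|\le3\int_0^1|\tilde\omega(\dot c)|\,dt$, the loop $\hat c=c+rv$ stays in $B$ when the triangle is small. It is embedded, since projection along $v$ maps it back onto $c$. And since $v$ does not move $y$,

$$\tilde\omega(\dot{\hat c})=\tilde\omega(\dot c)+\dot r\ge\ell/2.$$

This contradicts Step 1 and proves the claim. As $B$ is convex, $\tilde\omega$ is exact on $B$.

*Step 3: The mechanism is a potential menu.*

Take $\sigma,\sigma'\in B$ and a swap $u$. For small $\alpha>0$, integrate $\tilde\omega$ around the parallelogram with vertices $\sigma$, $\sigma+\alpha u$, $\sigma'+\alpha u$, $\sigma'$. The two sides parallel to $\sigma'-\sigma$ follow the same path in $Y$, so their contributions cancel. Hence $\tilde\omega_{y(\sigma)}(u)=\tilde\omega_{y(\sigma')}(u)$.

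The vectors $q_m-q_{m'}$ are orthogonal to $(1,\dots,1)$. Richness and (5) therefore imply that for $y$ near $y^0$,

$$q_m(y)-q_{m'}(y)=\frac{\rho(y)}{\rho(y^0)}\big(q_m(y^0)-q_{m'}(y^0)\big)\quad\text{for all }m,m'.$$

So the lotteries at $y$ are obtained from those at $y^0$ by a common dilation and translation. By free choice, both sets of lotteries have convex hull $X$. The dilation and translation must then be trivial. Thus $q$ and $\rho$ are constant near $y^0$, and connectedness and continuity give (FL).

Since $\rho$ is constant, $\omega$ itself is exact on $B$. On the states $\mu\otimes y$, it differs from $C(y)\cdot dy$ by a constant form. Hence $C(y)\cdot dy$ is locally exact throughout the relative interior of the convex set $Y$. It therefore has a potential there, which extends to $Y$ because $C$ is Lipschitz. This is (PO). ∎

### 4.2 Only Affine Maximizers Can Be Implemented

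We begin by showing how ties can be broken.

**Lemma 4.1**: *The graph of $\phi^G$ is closed. Each state in the graph is a limit of pure states that are the unique choices of $\phi^G$ at their type distributions.*

*Proof*: The function $J$ is upper semicontinuous on $Z$. Its maximum on $Z_\mu$ is $\max_X(G+V_\mu)$, which is continuous in $\mu$ by (1). So the graph is closed.

Now let $z\in\phi^G(\mu)$. Change the type of each agent whom $z$ assigns to action $i$ from $\theta$ to $\theta+\eta e_i$. Call the resulting state $z^\eta$ and its type distribution $\mu^\eta$. For small $\eta>0$, this state is pure. Under any assignment of the new population, $J$ equals the value of the same assignment with the old types, plus $\eta$ times the mass of agents who keep their actions from $z$. Hence $\phi^G(\mu^\eta)=\{z^\eta\}$, and $z^\eta\to z$ as $\eta\to0$. ∎

We now prove that (i) implies (iii) in Theorem 3.2. By Theorem 3.1, the $j$th mechanism in the implementing sequence is a potential menu, with potential $g_j$. For $\mu\in D$, choose a maximizer of (4). Let $y^\mu_j$ be its message distribution, and let $\gamma_j(\mu)=g_j(y_j^\mu)$. This maximizer is an equilibrium, so its expected population state converges to $z^\mu$. The maximum of (4) is therefore

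$$\gamma_j(\mu)+I(z^\mu)+o(1).$$

Take any $\nu\in D$, and write $x^\nu=x(z^\nu)$. In the maximizer for $\nu$, label each agent with her message $m$ and with the action $i$ that the pure state $z^\nu$ assigns to her type. This gives a joint distribution $\pi_j(i,m)$ with marginals $x^\nu$ and $y^\nu_j$. Since the expected population state converges to $z^\nu$,

$$\sum_{i,m}\pi_j(i,m)\,(1-q_{m,i})\to0.$$

Population $\mu$ can imitate this behavior. Choose $z\in Z_\mu$ with $x(z)=x^\nu$ and $I(z)=V_\mu(x^\nu)$, and let the agents whom $z$ assigns to $i$ send messages according to $\pi_j(\cdot\mid i)$. The message distribution is then $y_j^\nu$, and total idiosyncratic payoff tends to $V_\mu(x^\nu)$. Consequently,

$$\gamma_j(\mu)+I(z^\mu)\ \ge\ \gamma_j(\nu)+V_\mu(x^\nu)-o(1).\tag{6}$$

Normalize the potentials so that $\gamma_j(\mu_0)=0$ for one $\mu_0\in D$. Applying (6) in both directions shows that each sequence $\gamma_j(\mu)$ is bounded. Let $\gamma(\mu)$ be its limit superior. Then (6) holds with $\gamma$ in place of $\gamma_j$ and without the error term. Define

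$$G(x)=\inf_{\mu\in D}\big\{\gamma(\mu)+I(z^\mu)-V_\mu(x)\big\}.$$

This function is upper semicontinuous, and $G(x^\nu)\ge\gamma(\nu)$ for all $\nu\in D$. Thus for $\mu\in D$ and all $x$,

$$G(x)+V_\mu(x)\le\gamma(\mu)+I(z^\mu)\le G(x^\mu)+I(z^\mu).$$

In other words, $z^\mu\in\phi^G(\mu)$.

Since $\phi$ is regular and $\phi^G$ has a closed graph, it follows that $\phi(\mu)\subseteq\phi^G(\mu)$ for every $\mu$. In particular, $\phi$ agrees with $\phi^G$ wherever the latter is a singleton. Lemma 4.1 and the closedness of the graph of $\phi$ then give the reverse inclusion. ∎

### 4.3 The Proof of the Calendar Theorem

The proof rests on the fact that for a suitable class of functions, a schedule that cannot be improved to first order is nearly optimal. Call $\psi:\mathbf R^d\to\mathbf R$ a *surplus function* if it is convex, and is nondecreasing and 1-Lipschitz in each coordinate. Associate with it the function

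$$w(a)=\psi(a)-\tfrac12|a|^2,$$

which need not be concave.

**Lemma 4.2**: *Let $\psi$ be a surplus function on $\mathbf R$, let $(s_k)$ be an $N$-chain, and let $\delta\ge0$. Suppose that the numbers $b_k$ satisfy*

$$\psi(s)\ge\psi(s_k)-\delta+b_k(s-s_k)\quad\text{for all }s\in\mathbf R,\tag{7}$$

$$\sum_k(b_k-s_k)(\tilde s_k-s_k)\le0\quad\text{for all $N$-chains }\tilde s.\tag{8}$$

*Then the average of the values $w(s_k)$ is at least $\max_{[0,1]}w-5/N-N\delta$.*

*Proof*: Write $\eta=1/N$, and let $\psi'$ be the right derivative of $\psi$. Setting $s=s_k\pm\eta$ in (7) and using convexity gives

$$\psi'(s_k-\eta)-N\delta\ \le\ b_k\ \le\ \psi'(s_k+\eta)+N\delta.\tag{9}$$

Let $l\in\{1,\dots,N^2\}$ maximize $w(s_l)$. Since $w$ is 1-Lipschitz on $[0,1]$, we have $w(s_l)\ge\max_{[0,1]}w-\eta$.

Call an index $j$ *slack* if $s_{j+1}-s_{j-1}\le\eta$. These differences sum to at most 2, so at most $2N$ of the $N^2$ indices are not slack. If $j$ is slack, then deleting $s_j$ and duplicating $s_l$ produces another $N$-chain.

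Suppose that $j<l$ is slack. The new chain has $\tilde s_k=s_{k+1}$ for $j\le k<l$, and is otherwise unchanged. For $s\in[s_k,s_{k+1}]$, inequality (9) implies that $b_k-s_k\ge\psi'(s-2\eta)-s-N\delta$. So by (8),

$$0\ \ge\ \int_{s_j}^{s_l}\big(\psi'(s-2\eta)-s-N\delta\big)\,ds\ \ge\ w(s_l)-w(s_j)-2\eta-N\delta.$$

If instead $j>l$ is slack, the new chain has $\tilde s_k=s_{k-1}$ for $l<k\le j$. For $s\in[s_{k-1},s_k]$, we have $b_k-s_k\le\psi'(s+2\eta)-s+N\delta$. So by (8),

$$0\ \le\ \int_{s_l}^{s_j}\big(\psi'(s+2\eta)-s+N\delta\big)\,ds\ \le\ w(s_j)-w(s_l)+2\eta+N\delta.$$

Every slack index is therefore within $3\eta+N\delta$ of the maximum. The others make up a fraction at most $2\eta$, and are within 1 of it. ∎

**Lemma 4.3**: *Let $\psi$ be a surplus function on $\mathbf R^d$, let $(a^k)\in\mathcal A_{d,N}$, and let $b^k$ be a subgradient of $\psi$ at $a^k$. Suppose that*

$$\sum_k(b^k-a^k)\cdot(\tilde a^k-a^k)\le0\quad\text{for all }\tilde a\in\mathcal A_{d,N}.\tag{10}$$

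*Then the average of the values $w(a^k)$ is at least $\max_{[0,1]^d}w-c_d/N$, where $c_d=5(2^d-1)$.*

*Proof*: For $d=1$, this is Lemma 4.2 with $\delta=0$. For $d>1$, write $a=(s,a')$ and define

$$\bar\psi(s)=\max_{a'\in[0,1]^{d-1}}\Big\{\psi(s,a')-\tfrac12|a'|^2\Big\}.$$

This is a surplus function on $\mathbf R$. Let $s_j$ be the first coordinate of the targets in block $j$.

Varying only the remaining coordinates in block $j$ shows that (10) holds within that block, for the function $\psi(s_j,\cdot)$ and the polytope $\mathcal A_{d-1,N^2}$. By induction, the block average of $\psi(s_j,a')-\frac12|a'|^2$ is at least $\bar\psi(s_j)-\delta$, where $\delta=c_{d-1}/N^2$.

Let $\bar b_j$ be the block average of the first coordinates of the $b^k$. Averaging the subgradient inequalities over the block yields

$$\bar\psi(s)\ge\bar\psi(s_j)-\delta+\bar b_j(s-s_j)\quad\text{for all }s,$$

which is (7). Varying only the first coordinates in (10) gives (8). Lemma 4.2, applied to $\bar\psi$, now bounds the total shortfall by

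$$\delta+5/N+N\delta\le(5+2c_{d-1})/N=c_d/N.\qquad∎$$

We can now prove Theorem 3.3. Projection onto a closed convex set is Lipschitz, and the gradient of half the squared distance to the set is the difference between a point and its projection. It follows that (3) is a potential menu, and hence stable, and that its potential (4) is

$$f(\sigma)=\frac1K\sum_k\Big(J(z^k)-\tfrac\kappa2|Ax^k-a^k|^2\Big).\tag{11}$$

Consider an equilibrium. Payoffs are additive across days, so on each day agents take actions that are optimal for the payoff vector

$$\nabla G(x^k)-\kappa A^{\mathsf T}(Ax^k-a^k)+\theta.$$

These are the first order conditions for $z^k$ to maximize $J(z)-\frac\kappa2|Ax(z)-a^k|^2$ on $Z_\mu$, with $a^k$ held fixed. By (2) this function is concave, so $z^k$ does maximize it.

Define the surplus function

$$\psi(a)=\max_{z\in Z_\mu}\Big\{\tfrac1\kappa J(z)-\tfrac12|Ax(z)|^2+a\cdot Ax(z)\Big\}.$$

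Then

$$\kappa w(a)=\max_{z\in Z_\mu}\Big\{J(z)-\tfrac\kappa2|Ax(z)-a|^2\Big\},\qquad\text{and so}\qquad\kappa\max_{[0,1]^d}w=\max_{Z_\mu}J.$$

Since $z^k$ attains the maximum at $a^k$, the vector $b^k=Ax^k$ is a subgradient of $\psi$ at $a^k$. Condition (10) is the inequality that characterizes the projection. Lemma 4.3 thus implies that

$$f(\sigma)=\frac\kappa K\sum_kw(a^k)\ge\max_{Z_\mu}J-\varepsilon.$$

The set $\{f\ge\max J-\varepsilon\}$ therefore contains every equilibrium, and so attracts all solutions of admissible dynamics. It is Lyapunov stable because $f$ never decreases along solutions. By (11), the average of the $J(z^k)$ is always at least $f$. ∎

### 4.4 Every Affine Maximizer Can Be Implemented

Since (ii) clearly implies (i) in Theorem 3.2, it remains to show that (iii) implies (ii). The continuous functions

$$G_j(x)=\max_{x'\in X}\{G(x')-j|x-x'|\}$$

decrease pointwise to $G$. Let $J_j=G_j(x(\cdot))+I$. Approximate $G_j$ within $1/j$ by a polynomial, and apply Theorem 3.3 to this polynomial with $N$ so large that $\varepsilon\le1/j$. For every $\mu$, every equilibrium of the resulting scheme satisfies

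$$\frac1K\sum_kJ_j(z^k)\ge\max_{Z_\mu}J_j-3/j.$$

Fix $\mu$ and $r>0$, and let $Z^r$ be the compact set of states in $Z_\mu$ at distance at least $r$ from $\phi^G(\mu)$. If this set is nonempty, then $\max_{Z^r}J_j$ decreases to $\max_{Z^r}J$, and

$$\max_{Z^r}J<\max_{Z_\mu}J\le\max_{Z_\mu}J_j.$$

So there is an $\alpha>0$ such that for large $j$, each day with $z^k\in Z^r$ falls short of $\max_{Z_\mu} J_j$ by at least $\alpha$. The fraction of such days is at most $3/(\alpha j)$. Since $Z_\mu$ is bounded and $r$ is arbitrary, the schemes virtually implement $\phi^G$. ∎

## 5. Applications

### 5.1 Congestion in a Computer Network

Theorem 3.2 shows that the efficient SCC is virtually implementable for every Lipschitz $F$. This matters even when all externalities are negative.

Consider the computer network model of Sandholm (2005, Section 6.2) with one period, two activities, and an outside option 0. Let the bandwidth requirements be 1 and 2, so that utilization is $u=x_1+2x_2$. Let the delay costs be $2u$ and $u$. Then

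$$\bar F(x)=-(2x_1+x_2)(x_1+2x_2)=\tfrac14(x_1-x_2)^2-\tfrac94(x_1+x_2)^2.$$

This function equals $-2$ when everyone chooses the same activity, but $-9/4$ when the population is evenly split between the two. It is therefore not concave.¹ Nevertheless, condition (2) holds with $Ax=x_1+\frac12x_0$ and $\kappa=2$. On a calendar of $K=N^2$ days, scheme (3) limits the long run welfare loss to $10/\sqrt K$, whatever the users' types.

¹ The example contradicts Proposition 6.5 of the June 2004 version of that paper. The proof given there infers from the eigenvalues of a nonsymmetric matrix that it is positive semidefinite.

### 5.2 A Monopolist with Unknown Demand

Suppose that action 1 is to buy a good, that action 2 is to go without, and that $F\equiv0$. A buyer with value $v$ has type $(v,0)$. A mechanism is *voluntary* if at each $y$ some message has $q_m(y)=e_2$ and $\tau_m(y)\le0$. Its revenue is $\sum_my_m\tau_m(y)$. A seller who knew $\mu$ could earn

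$$R(\mu)=\max_p\ p\,\mu(v\ge p).$$

Fix $H>1$, and consider the markets with values in $\{0\}\cup[1,H]$ and with $R(\mu)\ge1$. The *guarantee* of a mechanism is the infimum, over these markets and their equilibria, of the ratio of revenue to $R(\mu)$.

**Theorem 5.1**: *Among voluntary mechanisms with free choice:*

*(i) there are dominant strategy mechanisms with guarantees arbitrarily close to 1;*

*(ii) the supremum of the guarantees of stable mechanisms lies between $1/(1+\ln H)$ and $1/\ln H$.*

Part (i) is the large market logic of Segal (2003), and the lower bound in (ii) uses the familiar random price (see Eren and Maglaras (2010)). The new statement is the upper bound.

*Proof*: Fix $\eta>0$, and let $p_0,\dots,p_L$ be those of the prices $p_k=(1+\eta)^{k-1}$, $k\ge0$, that are below $H$. A message lists the prices that the buyer accepts, and the signal selects one price. If every price has positive probability, it is dominant to accept the prices below one's value and reject those above it, and buyers do so in every equilibrium.

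For (i), let $r_k(y)$ be $p_k$ times the mass accepting $p_k$, and make $\lambda_k(y)$ proportional to $e^{\beta r_k(y)}$. Equilibrium revenue is at least

$$\max_kr_k-\frac{\ln(L+1)}\beta\ \ge\ \frac{R(\mu)}{1+\eta}-\frac{\ln(L+1)}\beta.$$

Now take $\eta$ small and then $\beta$ large.

For the lower bound in (ii), let $\Lambda=1+L\eta/(1+\eta)$. Use the fixed probabilities $\lambda_0=1/\Lambda$ and $\lambda_k=\eta/((1+\eta)\Lambda)$ for $k\ge1$. This mechanism is a potential menu with linear $g$. Since $\sum_{k\le l}\lambda_kp_k=p_l/\Lambda$, a buyer with value $v$ pays at least $v/((1+\eta)\Lambda)$ in expectation. The mean value is at least $R(\mu)$, and $\Lambda\to1+\ln H$ as $\eta\to0$.

For the upper bound, consider a stable mechanism with guarantee $\alpha$. By Theorem 3.1, it is a potential menu, here with $C=-\tau$. For $t\in[0,\ln H]$, let $\mu_t$ give the value $e^t$ to a mass $e^{-t}$ of "high" buyers and the value 0 to the rest. Then $R(\mu_t)=1$. Let $\Phi(t)$ be the maximum of the potential (4) under $\mu_t$. This function is continuous, by the argument that gave (1). Total idiosyncratic payoff lies in $[0,1]$, so

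$$\max g\le\Phi(t)\le\max g+1.\tag{12}$$

Fix $t<\ln H$ and a maximizer $\sigma$, which is an equilibrium. Let $\sigma^+_m$ be the mass of high buyers who send $m$. Let $m_0$ be a cheapest message at $y(\sigma)$, so that $\tau_{m_0}\le0$. Buyers with value 0 send only cheapest messages, so revenue is

$$\sum_m\sigma^+_m\tau_m+(1-e^{-t})\tau_{m_0}\ \ge\ \alpha.$$

Construct a state for $\mu_{t+\delta}$ by scaling $\sigma^+$ by $e^{-\delta}$ and having the new buyers with value 0 send $m_0$. Total idiosyncratic payoff is unchanged. By (PO), the derivative of $g$ with respect to $\delta$ at zero is

$$\sum_m\sigma^+_m\tau_m-e^{-t}\tau_{m_0}\ \ge\ \alpha-\tau_{m_0}\ \ge\ \alpha.$$

Hence the lower right derivative of $\Phi$ is everywhere at least $\alpha$, and so $\Phi(\ln H)-\Phi(0)\ge\alpha\ln H$. By (12), $\alpha\ln H\le1$. ∎

## 6. Conclusion

We characterized the regular social choice correspondences that can be virtually implemented by stable mechanisms with free choice. They are the affine maximizers, and each can be implemented by prices that vary over a calendar. Within this class of mechanisms, reports and lotteries do not enlarge the set of attainable correspondences.

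Our negative results use the full breadth of Sandholm's admissible dynamics. Condition (PC) is imposed on the population as a whole, so the cycles of Section 4.1 may at times move one type against its interest. Narrower classes of dynamics can permit more, as the work of Bandhu and Lahkar (2023) illustrates. We have not determined what can be implemented when (PC) is required of each type separately, or when the planner may withhold actions altogether. Our positive results hold for every subclass of the admissible dynamics, but the calendars they require grow quickly with $d$. We do not know the best rate when $d\ge2$.

## Appendix

*The Proof of Proposition 3.4*

Identify $x$ with the mass $t$ on action 1, and consider types of the form $(v,0)$. Choose $\beta>0$ so small that $G(t)-\beta t^2/2$ is not concave. This function lies strictly below its concave envelope on some interval $(t_-,t_+)$, and meets the envelope at the endpoints. We can therefore choose $b$ so that

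$$W(t)=G(t)+bt-\beta t^2/2$$

attains its maximum $W^*$ at both $t_-$ and $t_+$, while $W\le W^*-\delta$ for some $\delta>0$ on a closed interval $E\subset(t_-,t_+)$ of length $|E|>0$.

Fix a $K$-day scheme, and temporarily give agent $s\in[0,1]$ the value $b-\beta s$. The mass who prefer action 1 on each day is a continuous function of the daily aggregates. By Brouwer's theorem, there is an equilibrium in which the agents $s<t^k$ take action 1 on day $k$. Let $L$ be the number of days with $t^k\in E$.

Cut $[0,1]$ at the points $t^k$, at $t_\pm$, and at the ends of $E$. If the values on each piece are replaced by a constant lying between the values at its endpoints, the same behavior remains an equilibrium. We use this fact to define three finite type distributions. Outside $E$, all three use the mean value on each piece. Inside $E$, they use the mean, the highest, and the lowest value, respectively.

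At any cut point $t$, assigning the agents below $t$ to action 1 then yields the objective values $W(t)$, $W(t)+\varphi(t)$, and $W(t)-\varphi(t)$. Here $\varphi(t)$ is $\beta/2$ times the sum of the squared lengths of the pieces of $E$ below $t$. Since $E$ has at most $L+1$ pieces,

$$\varphi(t_-)=0\qquad\text{and}\qquad\varphi(t_+)\ge\frac{\beta|E|^2}{2(L+1)}.$$

Let $\bar\varphi$ be the average of the $\varphi(t^k)$. Under the first distribution, the equilibrium loses at least $\delta L/K$. Under the second, comparison with $t_+$ shows that it loses at least $\varphi(t_+)-\bar\varphi$. Under the third, comparison with $t_-$ shows that it loses at least $\bar\varphi$. The largest of the three losses is thus at least

$$\max\left\{\frac{\delta L}K,\ \frac{\beta|E|^2}{4(L+1)}\right\}.$$

If $L=0$, the second term is a positive constant. Otherwise, the product of the two terms is at least $\delta\beta|E|^2/(8K)$. In either case the loss is at least $c/\sqrt K$, where $c>0$ depends only on $G$. ∎
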